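# The Exact Gaussian Approximation Error in Graphical Model Testing for Long-Memory Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence graph of a long-memory Gaussian time series can be tested with the local-inverse statistic of Zhai, Zhong and Wu. We determine how far its null law can be from its Gaussian approximation. Let the coefficients of the process decay like $l^{-\beta}$ with $\beta>3/4$, and let the neighborhoods of the null graph have at most $s\ge3$ nodes. For dimension $p\ge n$, the worst-case Kolmogorov error has exact order
$$\min\Big\{1,\ \sqrt{\log p}\,\Big(\frac{s+\log p}{\sqrt n}+n^{3/2-2\beta}\Big)\Big\}.$$
The exceptions are $\beta=5/6$ and $\beta=1$, where our upper and lower bounds differ by at most a factor $\log n$. The admissible degree rises from about $n^{1/4}$ to $o(\sqrt{n/\log p})$, which cannot be improved. We also show that the block bootstrap test remains valid for degrees close to $\sqrt n$.

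## 1 Introduction

A goodness-of-fit test for a graphical model is useful only for the graphs and dimensions at which it can be calibrated. For long-memory time series, the known guarantees cover small degrees and converge slowly. This paper finds how much of that limitation belongs to the statistic itself.

For independent data, Ren et al. (2015) developed entrywise inference on sparse precision matrices, and Le, Zhong and Leng (2022) tested a prespecified graph through local inverses of the sample covariance. Zhai, Zhong and Wu (2026), cited below as ZZW, carried this test over to long memory. They linearize the statistic and apply the covariance approximation of Zhai, Kolar and Wu (2026). With $s_0$ the largest neighborhood size and $\tilde\beta=(4\beta-3)\wedge(2\beta-1)$, their Theorem 1 bounds the Kolmogorov error by a multiple of
$$\frac{\log^{(5\tilde\beta+12)/(4\tilde\beta+8)}(pn)}{n^{\tilde\beta/(4\tilde\beta+8)}}+p^2e^{-cn/s_0^2}+\frac{s_0^2\log^{3/2}(pn)}{\sqrt n}.\tag{1}$$

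Gaussian approximation for linear statistics has since advanced. For independent bounded summands with arbitrary covariance, Lopes and Masini (2026) reached $n^{-1/2}$ up to logarithms, and Chernozhukov et al. (2026a) obtained the sharp rate $n^{-1/2}\log^{3/2}p$. Jirak, Peer and Wu (2026) extended this rate to short-memory processes, under a summability assumption that does not cover $\beta\le1$. Closest in form to our bound is that of Chernozhukov et al. (2026b). It needs independent summands and correlations bounded away from $\pm1$, and neither holds here. Earlier, Koike (2019) treated maxima of Gaussian quadratic forms.

None of these results affects the last term of (1), which comes from linearization. We control the linearization error of each coordinate conditionally on that coordinate being near the threshold. We also show that the conditions of ZZW force each score to be weakly correlated with all but a few others. The contributions are as follows.

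1. We prove a **finite-sample upper bound** that is linear in $s_0$ and multiplies the long-memory rate by only $\sqrt{\log p}$. It uses a subset of the conditions of ZZW.
2. We prove a **matching lower bound**, jointly in sample size, dimension and degree. For $p\ge n$ and $\beta\ne5/6$, this gives a necessary and sufficient condition for uniform validity of the approximation.
3. We extend the validity of the **block bootstrap** from degrees below $n^{1/6}$ to degrees $o(\sqrt n/\log^{3/2}p)$ when $p$ is polynomial in $n$.

Section 2 recalls the test, Section 3 states the results, and Section 4 lists what remains open. The proofs are in the appendices.

## 2 Methodology

The data are $X_1,\dots,X_n\in\mathbb R^p$, with $n,p\ge2$ and $X_t=\sum_{l\ge0}A_l\epsilon_{t-l}$ for i.i.d. standard Gaussian vectors $\epsilon_t$. Write $\Gamma_k=\mathbb E X_kX_0^\top$, $\Sigma=\Gamma_0$, $\Omega=\Sigma^{-1}$ and $L=\log p$. Conditions are numbered as in ZZW.

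**Condition 1.** For some $\beta>3/4$, every row of $A_l$ has Euclidean norm at most $C_0(1\vee l)^{-\beta}$.

### 2.1 Direct Statistic

Let $E$ be the graph of $\Omega$ and $E_0$ the hypothesized graph. Let $S_j$ consist of $j$ and its neighbors in $E_0$, let $B_j$ have columns $(e_k)_{k\in S_j}$, and put $s_0=\max_j|S_j|$. The tested pairs form the set $\mathcal J_0=\{(i,j):i\notin S_j\}$, assumed nonempty. Put $\hat\Sigma=n^{-1}\sum_tX_tX_t^\top$, $\Sigma_{[j]}=B_j^\top\Sigma B_j$ and $\hat\Sigma_{[j]}=B_j^\top\hat\Sigma B_j$. The statistic is defined by
$$\hat\omega_j=B_j\hat\Sigma_{[j]}^{-1}B_j^\top e_j,\qquad \hat r_{ij}=e_i^\top\hat\Sigma\hat\omega_j,\qquad \hat T_n=\sqrt n\max_{\mathcal J_0}|\hat r_{ij}|,$$
where the inverse of a singular matrix is read as zero.

We assume $E\subseteq E_0$ throughout, which includes the null hypothesis $E=E_0$. Then $\omega_j:=\Omega e_j=B_j\Sigma_{[j]}^{-1}B_j^\top e_j$. Define
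$$u_{ij}=e_i-B_j\Sigma_{[j]}^{-1}B_j^\top\Sigma e_i,\qquad \mathcal X_{t,ij}=u_{ij}^\top(X_tX_t^\top-\Sigma)\omega_j,\qquad \Xi=\sum_{k\in\mathbb Z}\operatorname{Cov}(\mathcal X_0,\mathcal X_k).$$
With $G\sim N(0,\Xi)$, the object of study is
$$\mathcal D_n=\sup_u\big|\mathbb P(\hat T_n\le u)-\mathbb P(|G|_\infty\le u)\big|.$$

### 2.2 Block Bootstrap

Define $\hat u_{ij}$ as $u_{ij}$ with $\hat\Sigma$ in place of $\Sigma$. For a block length $l$ and $l\le r\le n$, let
$$\hat T^{(r)}=l^{-1/2}\max_{\mathcal J_0}\Big|\sum_{t=r-l+1}^r\hat u_{ij}^\top(X_tX_t^\top-\hat\Sigma)\hat\omega_j\Big|.$$
Let $\hat F_{n,l}$ be the empirical distribution function of these values and $\hat q_{1-\alpha}$ its $(1-\alpha)$-quantile. The test of ZZW rejects when $\hat T_n>\hat q_{1-\alpha}$.

## 3 Theoretical Guarantee for the Direct Statistic

### 3.1 Gaussian Approximation

Here $|\cdot|_1$ is the maximum absolute column sum.

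**Condition 2.** $|\Sigma|_1\le C_\Sigma$ and $|\Omega|_1\le C_\Omega$.

**Condition 3.** $\max_j|\Sigma_{[j]}^{-1}|_1\le C_A$.

**Condition 4.** Every product $X_{t,i}X_{t,j}$ has long-run variance at least $c_0>0$.

**Condition 5.** Every diagonal entry of $\Xi$ is at least $c_1>0$.

Put $\Delta=\hat\Sigma-\Sigma$, $F(v,w)=\sqrt n\,v^\top\Delta w$ and $f_j(v)=(F(e_k,v))_{k\in S_j}$. The linearization error is a single inner product of length at most $s_0$.

**Proposition 1.** Assume Condition 2. On the event $2C_\Omega s_0|\Delta|_\infty\le1$, we have $|\hat\Sigma_{[j]}^{-1}|_{\rm op}\le2C_\Omega$ and $|\hat\Sigma_{[j]}^{-1}-\Sigma_{[j]}^{-1}|_{\rm op}\le2C_\Omega^2s_0|\Delta|_\infty$. On the same event,
$$\sqrt n\,\hat r_{ij}=F(u_{ij},\omega_j)-n^{-1/2}f_j(u_{ij})^\top\hat\Sigma_{[j]}^{-1}f_j(\omega_j),\qquad(i,j)\in\mathcal J_0.\tag{2}$$

Scores can be perfectly correlated, as $(i,j)$ and $(j,i)$ are for the empty graph. However, each score has only boundedly many strongly correlated partners.

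**Proposition 2.** Under Conditions 1–3, there is $q=q(\beta)\ge2$ such that $\max_a\sum_b|\Xi_{ab}|^q\le C$.

The next result exploits this structure. For a standard Gaussian vector $\xi$, write $\langle Q\rangle=\xi^\top Q\xi-\operatorname{tr}Q$. Let $|Q|_{(r)}$ be the Schatten $r$-norm.

**Proposition 3.** Let $F_a=\langle Q_a\rangle$, $a\le m$, with $Q_a$ symmetric. Let $G\sim N(0,\Xi)$, where $\Xi$ is any covariance matrix with $\Xi_{aa}\ge1/K$ and $\sum_b|\Xi_{ab}|^q\le K$ for all $a$. Suppose
$$|Q_a|_{\rm op}\le\delta,\qquad|Q_a|_{(3)}^3\le\kappa,\qquad|\operatorname{Cov}F-\Xi|_\infty\le\delta^2.$$
Let $|\varrho_a|\le P_a(\xi)$, where $P_a$ is a polynomial of degree at most four. Suppose that, under the law with density $e^{zF_a}/\mathbb Ee^{zF_a}$,
$$\|P_a\|_k\le\theta k+\kappa z^2\qquad\text{for }|z|\le1/(4\delta)\text{ and }1\le k\le\delta^{-2}.\tag{3}$$
Then
$$\sup_u\big|\mathbb P(|F+\varrho|_\infty\le u)-\mathbb P(|G|_\infty\le u)\big|\le C_{q,K}\big\{(\delta+\theta)\log^{1/2}(3m)+\kappa\log^{3/2}(3m)\big\}.$$

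For the time series, the relevant scales are
$$\delta_n=\begin{cases}n^{3/2-2\beta},&\beta<1,\\ n^{-1/2}\log^2n,&\beta=1,\\ n^{-1/2},&\beta>1,\end{cases}\qquad\kappa_n=\begin{cases}\delta_n^3,&\beta<5/6,\\ n^{-1/2}\log n,&\beta=5/6,\\ n^{-1/2},&\beta>5/6.\end{cases}$$
The change at $5/6$ is the third-cumulant transition known for scalar quadratic variations (Biermé et al., 2012).

**Theorem 1.** Under Conditions 1, 2, 3 and 5,
$$\mathcal D_n\le C\Big(s_0\sqrt{\frac{\log p}{n}}+\delta_n\sqrt{\log p}+\kappa_n\log^{3/2}p\Big),$$
where $C$ depends only on $\beta,C_0,C_\Sigma,C_\Omega,C_A,c_1$.

The table compares this with (1). Its last two rows take $s_0$ bounded and $p$ polynomial in $n$, and omit logarithms.

| | Bound (1) | Theorem 1 |
|---|---|---|
| admissible $s_0$ | $o(n^{1/4}/\log^{3/4}(pn))$ | $o(\sqrt{n/\log p})$ |
| admissible $\log p$, $\beta=2$ | $o(n^{1/9})$ | $o(n^{1/3})$ |
| admissible $\log p$, $\beta=0.9$ | $o(n^{1/25})$ | $o(n^{1/3})$ |
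| error, $\beta=2$ | $n^{-3/20}$ | $n^{-1/2}$ |
| error, $\beta=0.9$ | $n^{-3/52}$ | $n^{-3/10}$ |

### 3.2 Optimality

Let $\mathcal D^*(n,p,s)$ be the supremum of $\mathcal D_n$ over all $p$-dimensional models with $E=E_0$ and $s_0\le s$ that satisfy Conditions 1–5 with given constants.

**Theorem 2.** Fix $\beta>3/4$. Let $C_0,C_\Sigma,C_\Omega,C_A$ be sufficiently large and $c_0,c_1$ sufficiently small, depending only on $\beta$. There are $c>0$ and $n_0$ such that, for all $p\ge n\ge n_0$ and $s\ge3$,
$$\mathcal D^*(n,p,s)\ge c\min\Big\{1,\ \sqrt{\log p}\,\Big(\frac{s+\log p}{\sqrt n}+n^{3/2-2\beta}\Big)\Big\}.\tag{4}$$

When $\beta<5/6$, the last term of Theorem 1 is the cube of the middle one. Hence (4) is the exact order of $\mathcal D^*$ for every $\beta\notin\{5/6,1\}$. For every $\beta\ne5/6$, in the range of Theorem 2,
$$\mathcal D^*(n,p,s)\to0\quad\Longleftrightarrow\quad s^2\log p=o(n)\ \text{ and }\ \log p=o\big(n^{(4\beta-3)\wedge(1/3)}\big).$$

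### 3.3 Block Bootstrap

**Corollary 3.** Assume Conditions 1, 2, 3 and 5. Suppose that $\delta_l\sqrt L+\kappa_lL^{3/2}\to0$, $lL^2=o(n)$ and $s_0^2L^3=o(n)$. Then $\sup_u|\hat F_{n,l}(u)-\mathbb P(\hat T_n\le u)|\to0$ in probability, and $\mathbb P(\hat T_n>\hat q_{1-\alpha})\to\alpha$ for each $\alpha\in(0,1)$.

For polynomial $p$, the single choice $l\asymp n^{2/3}$ therefore works for every $\beta>3/4$ and $s_0=o(\sqrt n/\log^{3/2}p)$. Theorem 2 of ZZW takes $l\gg n^{2/3}$ and needs $s_0\sqrt{l/n}\to0$, which forces $s_0=o(n^{1/6})$.

## 4 Concluding Remark

Degree, dimension and memory each limit the Gaussian approximation of $\hat T_n$, and Theorems 1 and 2 identify the three limits. The lower bound is a worst-case statement about this statistic and its long-run Gaussian target, and its models depend on $n$. It does not exclude a better, bias-corrected statistic. We leave open the lower bound for $p<n$, the logarithms at $\beta\in\{5/6,1\}$, and the exact range of the bootstrap.

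## References

- Bally, V. and Caramellino, L. (2011). Riesz transform and integration by parts formulas for random variables. *Stochastic Process. Appl.* 121.
- Biermé, H., Bonami, A., Nourdin, I. and Peccati, G. (2012). Optimal Berry–Esseen rates on the Wiener space: the barrier of third and fourth cumulants. *ALEA* 9.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* 45.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026a). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.
- Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026b). High-dimensional Gaussian approximation over rectangles under a pairwise correlation gap. arXiv:2612.39623.
- Fang, X., Koike, Y., Liu, S.-H. and Zhao, Y.-K. (2023). High-dimensional central limit theorems by Stein's method in the degenerate case. arXiv:2305.17365.
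- Jirak, M., Peer, D. and Wu, W. B. (2026). Gaussian approximation for maxima under physical dependence. arXiv:2612.26982.
- Koike, Y. (2019). Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data. *Ann. Statist.* 47.
- Le, T.-M., Zhong, P.-S. and Leng, C. (2022). Testing the graph of a Gaussian graphical model. arXiv:2212.06931.
- Leadbetter, M. R., Lindgren, G. and Rootzén, H. (1983). *Extremes and Related Properties of Random Sequences and Processes*. Springer.
- Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.
- Nourdin, I. and Peccati, G. (2012). *Normal Approximations with Malliavin Calculus*. Cambridge University Press.
- Plackett, R. L. (1954). A reduction formula for normal multivariate integrals. *Biometrika* 41.
- Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
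- Zhai, P. S., Kolar, M. and Wu, W. B. (2026). Simultaneous inference for covariance and precision matrices of long-range dependent time series. arXiv:2604.16219.
- Zhai, P. S., Zhong, P.-S. and Wu, W. B. (2026). High-dimensional Gaussian graphical model testing for long-memory time series. arXiv:2609.30565.

## A Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the largest absolute entry and $\|\cdot\|_k$ for the $L^k$ norm. Inequalities between vectors are coordinatewise. The standard normal density and distribution function are $\phi$ and $\Phi$.

Let $Q$ be symmetric, and let $P=\langle Q\rangle+g^\top\xi$ have variance $v$. Diagonalizing $Q$ gives $\log\mathbb Ee^{tP}\le vt^2/(2-4|t||Q|_{\rm op})$ when the denominator is positive. Hence
$$\mathbb P\big(|P|>\sqrt{2vy}+2|Q|_{\rm op}y\big)\le2e^{-y},\qquad\|P\|_k\le C(\sqrt{vk}+|Q|_{\rm op}k).\tag{5}$$
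Diagonalization also gives $\log\mathbb Ee^P=v/2+O(|Q|_{(3)}^3)$ when $|Q|_{\rm op}\le1/4$.

A polynomial $W$ of degree $d$ in a standard Gaussian vector satisfies $\|W\|_k\le(k-1)^{d/2}\|W\|_2$ for $k\ge2$, by hypercontractivity. It also satisfies $\mathbb E|\nabla W|^2\le d\operatorname{Var}W$. See Nourdin and Peccati (2012, Chapter 2).

## B Proofs for Section 3.1

### B.1 Proof of Proposition 1

We have $\Sigma_{[j]}\succeq C_\Omega^{-1}I$ and $|B_j^\top\Delta B_j|_{\rm op}\le s_0|\Delta|_\infty$. This gives both norm bounds. Since $B_j^\top\hat\Sigma\hat\omega_j=B_j^\top e_j$,
$$(e_i-u_{ij})^\top\hat\Sigma\hat\omega_j=e_i^\top\Sigma\omega_j=0.$$
Also $u_{ij}^\top\Sigma B_j=0$, so $\hat r_{ij}=u_{ij}^\top\Delta\hat\omega_j$. Substituting $\hat\omega_j=\omega_j-B_j\hat\Sigma_{[j]}^{-1}B_j^\top\Delta\omega_j$ yields (2). ∎

### B.2 Proof of Proposition 2

As in ZZW, $|\omega_j|_1\le C_\Omega$ and $|u_{ij}|_1\le1+C_AC_\Sigma$. For $v,w$ of bounded $\ell_1$ norm, Condition 1 gives $|v^\top\Gamma_kw|\le C\gamma(k)$, where
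$$\gamma(k)=\begin{cases}(1+|k|)^{1-2\beta},&\beta<1,\\(1+|k|)^{-1}\log(2+|k|),&\beta=1,\\(1+|k|)^{-\beta},&\beta>1.\end{cases}$$

Fix $a=(i,j)$. By Isserlis' formula, $\operatorname{Cov}(\mathcal X_{0,a},\mathcal X_{k,i'j'})$ is a sum of two terms
$$c_k(i',j')=(u_{i'j'}^\top\Gamma_kv)(\omega_{j'}^\top\Gamma_kw),\qquad\{v,w\}=\{u_{ij},\omega_j\}.$$
Thus $|c_k|_\infty\le C\gamma(k)^2$.

Cauchy–Schwarz gives $|\Gamma_k|_{\rm op}\le C_\Sigma$. For fixed $j'$, the vectors $u_{i'j'}$ are columns of a matrix with operator norm at most $1+C_\Omega C_\Sigma$. Summing first over $i'$, we get $\sum_{i',j'}c_k(i',j')^2\le C|\Omega\Gamma_kw|^2\le C$.

The $\ell_q$ norm of $c_k$ is therefore at most $C\gamma(k)^{2(1-2/q)}$. Since $\beta>3/4$, this is summable in $k$ for large $q$. ∎

### B.3 Proof of Proposition 3

We add a little independent noise, interpolate to a Gaussian vector, and express the derivative through faces of an orthant. Each face is estimated under a Cramér tilt. The interpolation is the Stein-kernel method of Nourdin and Peccati (2012) and Koike (2019). The reduction to faces follows Plackett (1954); see also Fang et al. (2023).

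Constants depend only on $(q,K)$, where $q\ge2$ and $K\ge1$. When a lemma is applied to a derived object, $K$ is replaced by a larger constant.

**Systems and levels.** Let $U\ge1$, let $\varepsilon>0$ be below a small constant, and put $\nu=\varepsilon/U$. A *system* is a finite family
$$Y_a=Y_a^\circ+\nu Z_a,\qquad Y_a^\circ=\langle Q_a\rangle+N_a,$$
together with a correlation matrix $R$. Here $\xi,N,Z$ are independent, $N$ is centered Gaussian and $Z$ is standard Gaussian. We require:

- **(S1)** $\sum_b|R_{ab}|^q\le K$ for all $a$.
- **(S2)** $|UQ_a|_{\rm op}\le K\varepsilon$ and $|UQ_a|_{(3)}^3\le K\varepsilon$.
- **(S3)** Either $|\operatorname{Cov}Y^\circ-R|_\infty\le K\nu^2$, or else $|\operatorname{Cov}Y^\circ-R|_\infty\le K\varepsilon/U^2$ and $|R_{ab}|\le1/2$ for all $a\ne b$.

A *level* is a vector $x$ with $U/K-K\le x_a\le KU$. Define the weights $w_a=e^{-x_a^2/2}$ and put $\lambda=U^{-1}\sum_aw_a$. Then $1-\Phi(x_a)\asymp w_a/U$ and $w_a\le Ce^{-cU^2}$. Moving each $x_a$ by $O(1/U)$ changes the weights by bounded factors. Let $\bar G\sim N(0,R)$ be independent of the system.

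By (S1), a row of $R$ has at most $Kr^{-q}$ entries larger than $r$ in absolute value. By greedy coloring, every index set has a subset with pairwise $|R_{ab}|\le r$ that carries at least a fraction $r^q/K$ of its weight. Call it an *$r$-separated subset*.

Fix $r_0\le1/2$ so small that $w_be^{r_0K^2U^2}\le Ce^{-cU^2}$, and put $w_{ab}=w_aw_be^{K^2U^2|R_{ab}|}$. For $r\le U^{-2}$,
$$\sum_{|R_{ab}|\le r}w_{ab}\le CU^2\lambda^2,\qquad\sum_{r<|R_{ab}|\le r_0}w_{ab}\le Cr^{-q}e^{-cU^2}\lambda.\tag{6}$$

**Lemma 1.** For every $k\ge1$, both $\mathbb P(\bar G\le x)$ and $\mathbb P(\bar G+\nu Z\le x)$ are at most $C_k\lambda^{-k}$.

*Proof.* Dividing by $\sqrt{1+\nu^2}$ reduces the second claim to the first. We may assume that $\lambda$ is large.

Suppose $\lambda\ge U^{8q}$. Take an $r$-separated subset with $r=\lambda^{-1/(2q)}\le U^{-4}$. By Slepian's inequality, we may replace its coordinates by $\sqrt r\,Z_0+\sqrt{1-r}\,Z_a$, with $Z_0$ an independent standard normal. On $\{Z_0\ge-r^{-1/4}\}$, the constraints imply $Z_a\le x_a+C/U$. The probability is thus at most $\exp(-r^{-1/2}/2)+\exp(-c\sqrt\lambda)$.

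Suppose $\lambda<U^{8q}$. Take an $r_0$-separated subset. The normal comparison lemma (Leadbetter et al., 1983, Theorem 4.2.1) bounds the probability by
$$\prod_a\Phi(x_a)+C\sum_{a\ne b}|R_{ab}|\exp\Big(-\frac{x_a^2+x_b^2}{2(1+|R_{ab}|)}\Big)\le e^{-c\lambda}+C\sum_{a\ne b}|R_{ab}|w_{ab},$$
with indices in that subset. Apply (6) with $r=U^{-2-16q-8qk}$. The last sum is at most $C_kU^{-8qk}\le C_k\lambda^{-k}$. ∎

**Tilts.** Let $\mathcal I$ contain one or two indices, and let $z\in\mathbb R^{\mathcal I}$ satisfy $|z|_\infty\le KU$. The tilt $(\mathcal I,z)$ is the law $\tilde{\mathbb P}$ with density proportional to $e^{z^\top Y_{\mathcal I}}$. It translates $N$ and $Z$. It turns $\xi$ into $T\xi'$, where $\xi'$ is standard Gaussian and
$$A=\sum_{a\in\mathcal I}z_aQ_a,\qquad T=(I-2A)^{-1/2},\qquad J=T^2-I=2A+2AJ.$$
Each of $UQ_c$, $A$ and $J$ has operator norm $O(\varepsilon)$ and cubed Schatten 3-norm $O(\varepsilon)$. By Hölder's inequality, products of these matrices satisfy
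$$|M_1M_2|_{(2)}\le C\varepsilon,\qquad|M_1M_2M_3|_{(1)}\le C\varepsilon.\tag{7}$$
Under the tilt, $\langle Q_c\rangle$ has mean $\operatorname{tr}(Q_cJ)$, and the forms have covariances $2\operatorname{tr}(Q_bT^2Q_cT^2)$. Together with Appendix A, this gives
$$\mathbb Ee^{z^\top Y_{\mathcal I}}\asymp e^{z^\top R_{\mathcal I}z/2},\qquad\tilde{\mathbb E}Y_c=\sum_{a\in\mathcal I}z_aR_{ac}+O(\nu),\qquad|\widetilde{\operatorname{Cov}}\,Y^\circ-R|_\infty\le\frac{C\varepsilon}{U^2}.\tag{8}$$
Here $R_{\mathcal I}$ is the principal submatrix. In particular, on any $\frac12$-separated subset, $Y-\tilde{\mathbb E}Y$ is again a system under $\tilde{\mathbb P}$.

**Face measures.** For a function $W$ of the underlying Gaussian variables, define
$$\mu_{\mathcal I,y}(W)=\mathbb E\Big[W\big|_{Z_{\mathcal I}=(y-Y^\circ_{\mathcal I})/\nu}\prod_{a\in\mathcal I}\nu^{-1}\phi\Big(\frac{y_a-Y_a^\circ}{\nu}\Big)\Big].$$
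This is a positive measure carried by $\{Y_{\mathcal I}=y\}$, and $\mathbb E[Wf(Y_{\mathcal I})]=\int f(y)\mu_{\mathcal I,y}(W)\,dy$.

Write $R_{\mathcal I}+\nu^2I=O\operatorname{diag}(d_j^2)O^\top$, with $O$ orthogonal and eigenvalues in decreasing order. Then $d_1\asymp1$, and $d_2^2=1-|R_{ab}|+\nu^2$ for a pair $\{a,b\}$. Put
$$V=\operatorname{diag}(d_j^{-1})O^\top Y_{\mathcal I},\qquad\mathfrak m(\mathcal I,z,y)=\frac{\exp(z^\top R_{\mathcal I}z/2-z^\top y)}{\prod_jd_j}.$$
Gradients below are taken in Gaussian coordinates that are standard under $\tilde{\mathbb P}$.

**Lemma 2.** Let $W$ be a polynomial or a bounded Lipschitz function. With norms taken under the tilt $(\mathcal I,z)$,
$$|\mu_{\mathcal I,y}(W)|\le C\,\mathfrak m(\mathcal I,z,y)\Big(\|W\|_4+\sum_j\|\nabla W\cdot\nabla V_j\|_4\Big).$$
For a polynomial of degree $d$, the last factor is at most $C^{d+1}\|W\|_2$.

*Proof.* First, $\operatorname{Cov}Y_{\mathcal I}\asymp R_{\mathcal I}+\nu^2I$ in the semidefinite order. This is clear in the second case of (S3). In the first case, the upper bound is immediate. The lower bound follows by combining $\operatorname{Cov}Y_{\mathcal I}\succeq\nu^2I$ with $\operatorname{Cov}Y_{\mathcal I}\succeq R_{\mathcal I}-2K\nu^2I$. Since $T\asymp I$, we obtain $\widetilde{\operatorname{Cov}}\,V\asymp I$.

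In standard coordinates $(\xi',\xi'')$, write $V_j=\text{const}+\xi'^\top\bar Q_j\xi'+g_j^\top\xi''$. Then $|\bar Q_j|_{(2)}+|g_j|\le C$ and $|\bar Q_j|_{\rm op}\le C\nu/d_j$. The Gram matrix
$$\mathsf M_{ij}=\nabla V_i\cdot\nabla V_j=4\xi'^\top\bar Q_i\bar Q_j\xi'+g_i^\top g_j$$
satisfies
$$\tilde{\mathbb E}\mathsf M\succeq cI,\qquad\mathsf M\succeq\operatorname{diag}(\nu^2/d_j^2),\qquad\|\mathsf M_{ij}-\tilde{\mathbb E}\mathsf M_{ij}\|_k\le C_k\nu/d_j.$$
The middle bound comes from the noise $\nu Z$.

Thus $\mathsf M_{11}\ge c\nu^2$ always, while $\tilde{\mathbb P}(\mathsf M_{11}<c/2)\le C_k\nu^k$ for every $k$. So every moment of $1/\mathsf M_{11}$ is bounded. For a pair, $\det\mathsf M\ge\mathsf M_{11}\nu^2/d_2^2$, and hence
$$|\mathsf M^{-1}|_{\rm op}\le\Big(\frac{d_2}{\nu}\Big)^2\frac{\operatorname{tr}\mathsf M}{\mathsf M_{11}},\qquad\tilde{\mathbb P}(|\mathsf M^{-1}|_{\rm op}>2/c)\le C_k\Big(\frac{\nu}{d_2}\Big)^k.$$
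By Cauchy–Schwarz, every moment of $|\mathsf M^{-1}|_{\rm op}$ is bounded.

We now combine one integration by parts with a Sobolev embedding, in the manner of Bally and Caramellino (2011). Let $h_i=\sum_j(\mathsf M^{-1})_{ij}\nabla V_j$, and let $\nabla^*$ be the Gaussian adjoint of $\nabla$. The quantities $|\nabla V_j|$, $|\nabla\mathsf M_{ij}|$ and
$$\nabla^*\nabla V_j=2(\xi'^\top\bar Q_j\xi'-\operatorname{tr}\bar Q_j)+g_j^\top\xi''$$
have bounded moments. By the product rule, so do $|h_i|$ and $\nabla^*h_i$. For smooth compactly supported $f$,
$$\tilde{\mathbb E}[W\partial_if(V)]=\tilde{\mathbb E}[f(V)H_i],\qquad H_i=W\nabla^*h_i-h_i\cdot\nabla W.$$

Let $\rho_W$ be the density of $\tilde{\mathbb E}[W\mathbf 1\{V\in\cdot\}]$. It is continuous and bounded because of the noise. Hölder's inequality gives $|\tilde{\mathbb E}f(V)H|\le\|H\|_3(\sup\rho_1)^{2/3}\|f\|_{L^{3/2}}$ for any $H$. By duality and Morrey's inequality in dimension at most two,
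$$\sup|\rho_W|\le C\|\rho_W\|_{W^{1,3}}\le C(\sup\rho_1)^{2/3}\Big(\|W\|_3+\sum_i\|H_i\|_3\Big).$$
Taking $W=1$ gives $\sup\rho_1\le C$. Bound $\|H_i\|_3$ by Hölder's inequality, change variables from $V$ to $Y_{\mathcal I}$, and undo the tilt using (8). This proves the first claim. The second follows from hypercontractivity. ∎

**Interpolation.** For $t\in[0,1]$, the vector $Y^t=\sqrt t\,Y^\circ+\sqrt{1-t}\,\bar G+\nu Z$ is a system with the same $R$ and $K$. Denote its face measures by $\mu^t$. Assign a tilt to each face, and write $\mathfrak m_{\mathcal I}=\mathfrak m(\mathcal I,z,x_{\mathcal I})$:

- For $\mathcal I=\{a\}$, take $z=x_a$. Then $\mathfrak m_{\mathcal I}\le w_a$.
- For $a<b$ with $|R_{ab}|\le r_0$, take $z=(x_a,x_b)$. Then $\mathfrak m_{\mathcal I}\le Cw_{ab}$.
- For $a<b$ with $|R_{ab}|>r_0$, take $z=(x_a,0)$. Then $\mathfrak m_{\mathcal I}\le w_a/d_2$.

Define $\pi\ge0$ by $\pi^2=\sup_{t,\mathcal I}\mu^t_{\mathcal I,x_{\mathcal I}}(Y^t\le x)/\mathfrak m_{\mathcal I}$. Lemma 2 gives $\pi\le C$.

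**Lemma 3.** $|\mathbb P(Y\le x)-\mathbb P(\bar G+\nu Z\le x)|\le C\varepsilon\pi(\lambda+\lambda^2)$.

*Proof.* Let $\varphi(y)=\prod_a\Phi((x_a-y_a)/\nu)$, evaluated below at $\sqrt t\,Y^\circ+\sqrt{1-t}\,\bar G$. Then $\psi(t):=\mathbb P(Y^t\le x)=\mathbb E\varphi$. Gaussian integration by parts gives
$$2\psi'(t)=\sum_{a,b}\mathbb E[D_{ab}\partial_{ab}\varphi],\qquad D_{ab}=2\xi^\top Q_aQ_b\xi+\operatorname{Cov}(N_a,N_b)-R_{ab}.$$
Since $D$ is independent of $\bar G$, we also have $\mathbb E[D_{aa}\bar G_a\partial_a\varphi]=\sqrt{1-t}\sum_bR_{ab}\mathbb E[D_{aa}\partial_{ab}\varphi]$. Use this to eliminate $\partial_{aa}\varphi$. With $\Lambda_{ab}=2D_{ab}-R_{ab}(D_{aa}+D_{bb})$ and $\mathcal B=\{Y^t\le x\}$,
$$2\psi'(t)=-\frac1{\sqrt{1-t}}\sum_a\mu^t_{a,x_a}(D_{aa}\bar G_a\mathbf 1_{\mathcal B})+\sum_{a<b}\mu^t_{ab,(x_a,x_b)}(\Lambda_{ab}\mathbf 1_{\mathcal B}).$$
By Cauchy–Schwarz, Lemma 2 and hypercontractivity, a term with polynomial factor $W$ is at most $C\pi\mathfrak m_{\mathcal I}\|W\|_2$. The norm is taken under the assigned tilt.

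Under any such tilt, $D_{ab}$ has mean $(\operatorname{Cov}Y^\circ-R)_{ab}+2\operatorname{tr}(Q_aQ_bJ)$ and standard deviation at most $C|Q_aQ_b|_{(2)}$. So (7) gives $\|D_{ab}\|_4\le C\varepsilon/U^2$. Also $\|\bar G_a\|_4\le CU$. The sum over single faces is therefore at most $C\pi\varepsilon\lambda$. By (6) with $r=U^{-2}$, the pairs with $|R_{ab}|\le r_0$ contribute at most $C\pi\varepsilon(\lambda+\lambda^2)$.

For the remaining pairs, put $v=e_a-\operatorname{sgn}(R_{ab})e_b$ and $Q_v=Q_a-\operatorname{sgn}(R_{ab})Q_b$. Then
$$\operatorname{sgn}(R_{ab})\Lambda_{ab}=(1-|R_{ab}|)(D_{aa}+D_{bb})-v^\top Dv.$$
We have $|Q_v|_{(2)}\le Cd_2$, since $\operatorname{Var}(v^\top Y)\le Cd_2^2$. Each of the following is $O(d_2\nu)$:
$$v^\top(\operatorname{Cov}Y^\circ-R)v,\qquad|\operatorname{tr}(Q_v^2J)|\le|Q_v|_{(2)}|Q_vJ|_{(2)},\qquad|Q_v^2|_{(2)}\le|Q_v|_{(2)}|Q_v|_{\rm op}.$$
Hence $\|\Lambda_{ab}\|_2\le Cd_2\nu$, which cancels the factor $1/d_2$ in $\mathfrak m_{\mathcal I}$. Each $a$ lies in boundedly many such pairs, so they contribute at most $C\pi\nu\sum_aw_a=C\pi\varepsilon\lambda$. Integrating over $t$ completes the proof. ∎

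The next lemma uses Lemma 3 with the crude bound $\pi\le C$ to show that $\pi$ decays in $\lambda$.

**Lemma 4.** If $\lambda\le\varepsilon^{-1/18}$, then for every system, every tilt $(\mathcal I,z)$ and every $y$,
$$\mu_{\mathcal I,y}(Y\le x+1/U)\le C\,\mathfrak m(\mathcal I,z,y)(1+\lambda)^{-4}.$$

*Proof.* By Lemma 2, we may assume that $\lambda$ is large. Discard $\mathcal I$ and all $c$ with $|R_{ac}|>U^{-2}$ for some $a\in\mathcal I$. These are at most $CU^{2q}$ indices.

For each $j$, also discard all $c$ with $|\tilde{\mathbb E}\nabla Y_c\cdot\nabla V_j|>1/U$. Suppose there are $M$ of them. Choosing suitable signs and using Cauchy–Schwarz, (8) and (S1), we find
$$M^2/U^2\le C\,\widetilde{\operatorname{Var}}\Big(\sum\pm Y_c\Big)\le CM^{2-1/q}+CM^2\varepsilon/U^2.$$
Thus $M\le CU^{2q}$. The total discarded weight is at most $CU^{2q}e^{-cU^2}\le C$.

Let $\mathcal C$ be a $\frac12$-separated subset of the remaining indices. Its weight is at least $cU\lambda$, and $\tilde{\mathbb E}Y_c=O(1/U)$ on $\mathcal C$ by (8). Put $\mathcal B'=\{Y_c\le x_c+2/U\text{ for all }c\in\mathcal C\}$. Lemmas 1 and 3, applied to the tilted system on $\mathcal C$, give
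$$\tilde{\mathbb P}(\mathcal B')\le C\lambda^{-16}+C\varepsilon\lambda^2\le C\lambda^{-16}.$$

Let $\chi$ equal one on $(-\infty,1]$, vanish on $[2,\infty)$ and be linear in between. Then $W=\chi(U\max_{\mathcal C}(Y_c-x_c))$ lies between $\mathbf 1\{Y\le x+1/U\}$ and $\mathbf 1_{\mathcal B'}$. Let $\Theta_{cj}$ be $U\nabla Y_c\cdot\nabla V_j$ minus its $\tilde{\mathbb P}$-mean. Almost surely,
$$|\nabla W\cdot\nabla V_j|^4\le C\mathbf 1_{\mathcal B'}+C\sum_{c\in\mathcal C}\Theta_{cj}^4\mathbf 1\{|Y_c-x_c|\le2/U\}.$$
The variable $\Theta_{cj}$ is the centered quadratic form in $\xi'$ with matrix $4UTQ_cT\bar Q_j$. Tilt the system on $\mathcal C$ once more, at $c$ with parameter $x_c-\tilde{\mathbb E}Y_c$. Then $\Theta_{cj}$ has mean and standard deviation $O(\varepsilon)$, by (7), (S2) and $|\bar Q_j|_{(2)}\le C$. Integrating the bound of Lemma 2 over an interval of length $4/U$ shows that the $c$th summand has $\tilde{\mathbb P}$-mean at most $C\varepsilon^4w_c/U$.

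Consequently $\|W\|_4^4+\sum_j\|\nabla W\cdot\nabla V_j\|_4^4\le C(\lambda^{-16}+\varepsilon^4\lambda)\le C\lambda^{-16}$. Now apply Lemma 2 to $W$. ∎

**Lemma 5.** Let $\lambda\le\varepsilon^{-1/18}$ and $|\varrho_a|\le P_a$, where $P_a$ is a polynomial of degree at most four in the underlying Gaussian variables. Suppose $\|P_a\|_k\le Kk\nu$ for $1\le k\le8U^2$, both under $\mathbb P$ and under the tilt $(\{a\},x_a)$. Then
$$|\mathbb P(Y+\varrho\le x)-\mathbb P(Y\le x)|\le C\varepsilon(1\wedge\lambda).$$

*Proof.* For integers $0\le k\le4U^2$, Lemma 2 gives
$$\mu_{a,y}(P_a^k)\le Cw_ae^{KU|y-x_a|}(Ck\nu)^k.\tag{9}$$
Let $\mathcal E$ be the event that $P_a\ge\max(1/U,|Y_a-x_a|)$ for some $a$. When $|y-x_a|\le U$, put $j=\max(1,U|y-x_a|)$. Markov's inequality and (9) with $k=\lceil2j\rceil$ give $\mu_{a,y}(P_a\ge j/U)\le w_a(C\varepsilon)^{2j}$. The integral over these $y$ is at most $C\varepsilon^2w_a/U$. Taking $k=\lceil2U^2\rceil$ under $\mathbb P$ gives $\mathbb P(P_a\ge U)\le(C\varepsilon)^{2U^2}\le C\varepsilon^2w_a/U$. Hence $\mathbb P(\mathcal E)\le C\varepsilon^2\lambda\le C\varepsilon(1\wedge\lambda)$.

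If exactly one of the two events in the statement occurs, then $Y_c\le x_c+P_c$ for all $c$, and $|Y_a-x_a|\le P_a$ for some $a$. Outside $\mathcal E$, this forces $Y\le x+1/U$ and $|Y_a-x_a|\le1/U$. For $|y-x_a|\le1/U$, Cauchy–Schwarz, Lemma 4 and (9) with $k=0,4$ give
$$\mu_{a,y}\big(P_a\ge|y-x_a|,\ Y\le x+1/U\big)\le\frac{Cw_a}{(1+\lambda)^2}\min\Big\{1,\frac{\nu^2}{(y-x_a)^2}\Big\}.$$
Integrating in $y$ and summing over $a$ gives $C\varepsilon\lambda/(1+\lambda)^2$. ∎

**Completion of the proof.** Let $\varepsilon_*$ be the expression in braces in Proposition 3. We may assume it is small. For $u\ge0$, put $U=1+u$. Let $Y^\circ$ consist of the $2m$ variables $\pm F_a/\sqrt{\Xi_{aa}}$, with levels $u/\sqrt{\Xi_{aa}}$. Let $R$ be the correlation matrix of $(G,-G)$. The function $\lambda(u)$ decreases continuously from $2m$ to zero.

Suppose first that $\varepsilon_*\le\lambda\le\varepsilon_*^{-1/18}$. Take $\varepsilon=\varepsilon_*\{1+\log_+(1/\lambda)\}^{3/2}$. This is small, and $\lambda\le\varepsilon^{-1/18}$. From $\lambda\le2me^{-cu^2}$ we get $U^2\le C\log(3m)\{1+\log_+(1/\lambda)\}$. Therefore
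$$(\delta+\theta)U+\kappa U^3\le C\varepsilon,$$
and $Y=Y^\circ+\nu Z$ is a system.

Lemma 4 gives $\pi\le C(1+\lambda)^{-2}$, so the error in Lemma 3 is at most $C\varepsilon(1\wedge\lambda)$. Apply Lemma 5 to $Y$ with the perturbations $\pm\varrho_a/\sqrt{\Xi_{aa}}-\nu Z_a$, and to $\bar G+\nu Z$ with the perturbation $-\nu Z$. Its hypothesis follows from (3) and $|Z_a|\le1+Z_a^2$. The total error at $u$ is at most $C\varepsilon(1\wedge\lambda)\le C\varepsilon_*$.

At $\lambda=\varepsilon_*$, a union bound gives $\mathbb P(|G|_\infty>u)\le C\varepsilon_*$. If the value $\lambda=\varepsilon_*^{-1/18}$ is attained, Lemma 1 gives $\mathbb P(|G|_\infty\le u)\le C\varepsilon_*$ there. Monotonicity of the two distribution functions covers all other $u$. ∎

### B.4 Proof of Theorem 1

We may assume $\delta_n\sqrt L\le1$. Represent the sample by a finite standard Gaussian vector $\xi$, so that $(v^\top X_t)_{t\le n}=M_v\xi$ with $M_v$ linear in $v$. Then
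$$F(v,w)=\langle Q_{vw}\rangle,\qquad Q_{vw}=\frac{M_v^\top M_w+M_w^\top M_v}{2\sqrt n}.$$

**The linear part.** Let $v,w$ have bounded $\ell_1$ norm. The entries of $M_vM_v^\top$ are bounded by $C\gamma(t-t')$, so row sums give $|M_v|_{\rm op}^2\le C\sqrt n\,\delta_n$. In each term of $\operatorname{tr}(M_vM_v^\top)^3$, the two largest of the three lags are comparable. For $\beta<1$, this gives
$$|M_v|_{(6)}^6\le Cn\sum_{k=0}^{n}\gamma(k)^2\sum_{j=0}^k\gamma(j)\le Cn\sum_{k=1}^nk^{4-6\beta}\le Cn^{3/2}\kappa_n.$$
For $\beta\ge1$, the same final bound follows by using Condition 1 with exponent $0.9$. Hence $|Q_{vw}|_{\rm op}\le C\delta_n$ and $|Q_{vw}|_{(3)}^3\le C\kappa_n$.

Isserlis' formula gives $\operatorname{Var}F(v,w)\le C$. For the vector $F=(F(u_{ij},\omega_j))_{\mathcal J_0}$, it also gives
$$|\operatorname{Cov}F-\Xi|_\infty\le C\sum_k(1\wedge|k|/n)\gamma(k)^2\le C\delta_n^2.\tag{10}$$

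**The remainder.** By (5), $\mathbb E|\Delta|_\infty\le C\sqrt{L/n}$. So the event in Proposition 1 fails with probability at most $Cs_0\sqrt{L/n}$. For $a=(i,j)$, let $\varrho_a=\sqrt n\,\hat r_{ij}-F_a$ on that event, and let $\varrho_a=0$ otherwise. Then
$$|\varrho_a|\le P_a:=C_\Omega n^{-1/2}\big(|f_j(u_{ij})|^2+|f_j(\omega_j)|^2\big).$$

Take $\delta=C\delta_n$ with $C$ large, and tilt by $e^{zF_a}$ with $|z|\le1/(4\delta)$. The covariance of $\xi$ becomes $I+J$, with $|J|_{\rm op}\le1$ and $|J|_{(3)}\le C|z|\kappa_n^{1/3}$. Let $w\in\{u_{ij},\omega_j\}$. By (5), each centered coordinate of $f_j(w)$ has squared $L^{2k}$ norm at most $Ck$ for $k\le\delta^{-2}$.

It remains to bound the mean vector without losing a factor of $s_0$. Every Euclidean unit vector $v$ satisfies $|M_v|_{(2)}^2=nv^\top\Sigma v\le Cn$. Hölder's inequality with exponents $2,6,3$ gives
$$|\tilde{\mathbb E}F(v,w)|=n^{-1/2}|\operatorname{tr}(M_v^\top M_wJ)|\le C|M_w|_{(6)}|J|_{(3)}\le C|z|n^{1/4}\kappa_n^{1/2}.$$
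Maximizing over $v$ supported in $S_j$ yields $|\tilde{\mathbb E}f_j(w)|^2\le Cz^2\sqrt n\,\kappa_n$. Thus (3) holds with $\theta=Cs_0/\sqrt n$ and $\kappa=C\kappa_n$. Propositions 2 and 3, with $m\le p^2$, prove the theorem. ∎

## C Proof of Theorem 2

We construct two models with nearly the same Gaussian target but different laws of $\hat T_n$. The second adds a near-duplicate of each dominant score. Nearly identical coordinates also drive a lower bound of Chernozhukov et al. (2026a, Theorem 4) for independent sums. Here they arise from a time delay.

Suppose (4) fails. Then along some sequence with $n\to\infty$, the ratio of $\mathcal D^*$ to the minimum in (4) tends to zero. In particular $\mathcal D^*\to0$. We pass to subsequences freely.

### C.1 Reductions

**Very large dimension.** Suppose $L\ge\sqrt n$. Take the empty graph and independent standard Gaussian data, with columns $\mathbf x_j\in\mathbb R^n$. Then $\hat r_{ij}=\mathbf x_i^\top\mathbf x_j/|\mathbf x_j|^2$.

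Let $L\ge2n$. Since $\mathbb P(|\mathbf x_j|\le\sqrt n/2)\ge e^{-n}$, with probability tending to one some $j\le p/2$ has $|\mathbf x_j|\le\sqrt n/2$. Maximizing over $i>p/2$ gives $\hat T_n\ge(\sqrt8-o_{\mathbb P}(1))\sqrt L$. But $|G|_\infty\le(2+o_{\mathbb P}(1))\sqrt L$, which contradicts $\mathcal D^*\to0$.

Let $\sqrt n\le L\le2n$. Then $\min_j|\mathbf x_j|\ge e^{-4}\sqrt n$ with probability tending to one. Divide the first coordinate by a large constant $\tau$. Both maxima are then attained at $j=1$ with probability tending to one. Over that column, they have the laws of $\tau M\sqrt n/|\mathbf x_1|$ and $\tau M$. Here $M$ is the maximum of $p-1$ independent absolute standard normals, independent of $\mathbf x_1$. After centering and multiplication by $\sqrt L/\tau$, the second has a Gumbel limit. The first has an additional, asymptotically independent normal term of variance $L^2/n\ge1$. This again contradicts $\mathcal D^*\to0$.

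**Three cases.** We may now assume $L\le\sqrt n$. Along a subsequence, one of the following holds:

- **(I)** $\mathcal D^*=o(L^{3/2}/\sqrt n)$. Put $\bar h=L/\sqrt n$.
- **(II)** $L^{3/2}/\sqrt n=O(\mathcal D^*)$ and $\mathcal D^*=o(s\sqrt{L/n})$. Put $\bar h=(s-2)/\sqrt n$.
- **(III)** $L^{3/2}/\sqrt n=O(\mathcal D^*)$ and $\mathcal D^*=o(n^{3/2-2\beta}\sqrt L)$. Put $\bar h=n^{3/2-2\beta}$.

In each case we can choose $h\le\bar h$ with
$$\mathcal D^*+1/p=o(h\sqrt L),\qquad h\sqrt L\to0.\tag{11}$$
In cases (II) and (III), this implies $L/\sqrt n=o(h)$.

**Containment suffices.** Our models will have $E\subseteq E_0$. Add $\epsilon$ to the entries of $\Omega$ on the edges of $E_0$ to get $\Omega_\epsilon$, and replace $X_t$ by $\Omega_\epsilon^{-1/2}\Omega^{1/2}X_t$. For small $\epsilon>0$, we then have $E=E_0$, and the constants in Conditions 1–5 change by at most a factor of two. As $\epsilon\to0$ with $n,p$ fixed, the laws of $\hat T_n$ and $G$ converge to those of the original model. Kolmogorov distance is lower semicontinuous under weak convergence. So our models satisfy $\mathcal D_n\le\mathcal D^*$.

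### C.2 The Two Models

Let $D=1000$ and let $\tau$ be a large constant. For a standard white noise $\eta$, put $\bar\eta_t=D^{-1/2}\sum_{i=1}^D\eta_{t-i}$. A *triple* consists of
$$X_{t,1}=\tau\eta_t,\qquad X_{t,2}=\eta_t+\bar\eta_t,\qquad X_{t,3}=\tau^{-1}\bar\eta_{t-D},$$
with null edges $\{1,2\}$ and $\{2,3\}$. Direct calculation gives $\omega_1^\top X_t=(\eta_t-\bar\eta_t)/\tau$ and $\omega_2^\top X_t=\bar\eta_t$. It also gives $u_{13}^\top X_t=\tau\mathsf u_t$ and $\omega_3^\top X_t=\tau\mathsf w_t$, where
$$\mathsf u_t=(\eta_t-\bar\eta_t)/2,\qquad\mathsf w_t=\bar\eta_{t-D}.$$
Call $(1,3)$ the *leading pair* of the triple.

Model 0 has $m=\lfloor p^{1/3}\rfloor$ independent triples. Model 1 adjoins to each triple a copy $1',2',3'$ delayed by $10D$ time steps, with its own two edges. Primes denote delayed processes. The copy is modified as follows, with a sign $\theta=\pm1$ chosen later and fresh independent white noises $\eta^{(i)}$ for each triple.

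- **(I)** Join to $3'$ one node $X_{t,4'}=(\eta_{t-8D}+\theta\eta_{t-14D})/\sqrt2$.
- **(II)** Join to $3'$ the $s'=\lceil h\sqrt n\rceil$ nodes $(\eta^{(i)}_t+\theta\eta^{(i)}_{t-2D})/\sqrt2$.
- **(III)** Put $\varsigma^2=h/\sqrt n$, $\zeta_t=\varsigma n^{-1/2}\sum_{i=0}^{n-1}\eta^{(0)}_{t-i}$ and $\zeta_t^\pm=\zeta_t\pm\zeta_{t-2n}$. Add $\tau\zeta_t^-$ to $X_{t,1'}$ and $\tau^{-1}\zeta_t^+$ to $X_{t,3'}$.

Both models are filled up to dimension $p$ with isolated standard white noises. In all cases $s_0\le s$ and $s_0\sqrt{L/n}\to0$.

**Conditions 1–3.** The only off-diagonal entries of $\Sigma$ belong to pairs $\{1,2\}$ and $\{1',2'\}$. These $2\times2$ blocks have eigenvalues bounded away from zero and infinity. This gives $E\subseteq E_0$ and Conditions 2 and 3. The coefficients of $\zeta^\pm$ are at most $n^{-\beta}$ and vanish beyond lag $3n$. All other filters have bounded length, so Condition 1 holds.

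**Conditions 4 and 5.** In case (III), each product involving $\zeta$ has long-run and finite-sample variance $O(\varsigma^2+h^2)=o(1)$. We may therefore ignore $\zeta$. Only finitely many types of products remain, and it suffices to show that each has positive long-run variance.

This is clear for squares and for filters of independent noises. For two filters $\sum_i\alpha_i\eta_{t-i}$ and $\sum_j\tilde\alpha_j\eta_{t-j}$, the product has long-run variance
$$2g_0^2+\sum_{k\ge1}g_k^2,\qquad g_k=\sum_{|i-j|=k}\alpha_i\tilde\alpha_j.\tag{12}$$
Long-run covariances follow by polarization. If the two lag ranges have different midpoints, the largest value of $|i-j|$ occurs only once, so (12) is positive.

The midpoints of $X_1,X_2,X_3$ are $0$, $D/2$, $(3D+1)/2$. Those of $\omega_j^\top X$, for $j=1,2,3$, are $D/2$, $(D+1)/2$, $(3D+1)/2$. That of $\mathsf u$ is $D/2$. The delay adds $10D$, and node $4'$ has midpoint $11D$. Moreover, $u_{ij}=e_i$ except at leading pairs. The midpoints thus differ in every remaining product required by Conditions 4 and 5.

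### C.3 Leading Pairs Determine the Maximum

For the product $\mathsf u\mathsf w$, the coefficients $g_k$ vanish outside $1\le k\le2D$. We have $g_k=-k/(2D)$ for $k\le D$, and $g_{2D}=1/(2\sqrt D)$. Its long-run variance $\sigma^2$ is therefore at least $D/12$.

Consider a non-leading pair with $i$ of type 1 and $j$ of type 3, primed or not. Apart from $\zeta$, the process $u_{ij}^\top X_t=X_{t,i}$ is white. Isserlis' formula and Bessel's inequality bound the long-run variance of its score by $2\tau^4+o(1)$. Every other non-leading score has long-run variance at most $C_D\tau^2$. Fix $\tau$ so that all these variances are at most $3\tau^4$.

All forms involved have operator norm $O(n^{-1/2}+h)=o(L^{-1/2})$. Apply (5) with $y=3L$. With probability $1-O(1/p)$, we have $|\Delta|_\infty\le C\sqrt{L/n}$, so each remainder in (2) is $O(s_0L/\sqrt n)=o(\sqrt L)$. With the same probability, every non-leading $\sqrt n|\hat r_{ij}|$ and $|G_{ij}|$ is at most $5\tau^2\sqrt L$.

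In Model $k\in\{0,1\}$, let $M_k$ be the maximum of $\sqrt n|\hat r_{ij}|/\tau^2$ over leading pairs. Let $M_k^G$ be its Gaussian counterpart. Building both models from the same noises gives $M_1\ge M_0$. We have shown that
$$\sup_{y\ge5\sqrt L}|\mathbb P(M_k\le y)-\mathbb P(M_k^G\le y)|\le\mathcal D^*+C/p.\tag{13}$$

The variable $M_0^G$ is the maximum of $m$ independent absolute $N(0,\sigma^2)$ variables. Hence $\sqrt L(M_0^G-y_m)$ is tight for some $y_m\sim\sigma\sqrt{2\log m}$, and $y_m\ge7\sqrt L$ eventually. By (13), $\sqrt L(M_0-y_m)$ is also tight.

The processes $\mathsf u'\mathsf w'-\mathsf u\mathsf w$ and $\zeta_t^-\zeta_t^+=\zeta_t^2-\zeta_{t-2n}^2$ telescope, so their long-run variances vanish. Thus $M_1^G=M_0^G$ in cases (I) and (II). In case (III), corresponding Gaussian coordinates differ by a variable with standard deviation $O(\varsigma)$, and $\varsigma^2L=hL/\sqrt n=o(h^2)$. In all cases,
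$$\mathbb E|M_1^G-M_0^G|=o(h).\tag{14}$$

We prove in C.4 that, for some $c>0$,
$$\liminf\mathbb P(M_1-M_0\ge ch)>0.\tag{15}$$
To see that this suffices, let $\varphi(y)$ be $\sqrt L(y-y_m)$ truncated to $[-C_1,C_1]$. For a large fixed $C_1$, tightness, $M_1\ge M_0$ and (15) give $\mathbb E\varphi(M_1)-\mathbb E\varphi(M_0)\ge c'h\sqrt L$. By (11), (13) and (14), the same difference is $o(h\sqrt L)$. This is the required contradiction.

### C.4 Proof of (15)

Select the triple that attains $M_0$. This choice depends only on the noises $\eta$. Let $\hat R$ and $\hat R'$ be $\sqrt n\,\hat r/\tau^2$ at its leading pair and at that of its copy. Choose the deterministic sign $\theta$ so that $\mathbb P(\operatorname{sgn}\hat R=-\theta)\ge1/2$.

For scalar processes, write $F(\alpha,\tilde\alpha)=n^{-1/2}\sum_t(\alpha_t\tilde\alpha_t-\mathbb E\alpha_t\tilde\alpha_t)$, and put $F_0=F(\mathsf u,\mathsf w)$. We use (2), noting that $\Sigma_{[3]}$ and $\Sigma_{[3']}$ are diagonal. Their sample inverses are uniformly consistent in operator norm by Proposition 1.

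**Case (I).** At the selected triple, $|F_0|=(\sigma+o_{\mathbb P}(1))\sqrt{2\log m}$. Let $\Upsilon$ be a centered linear or quadratic form defined in the same way for each triple. Suppose it has bounded variance, quadratic part of operator norm $O(n^{-1/2})$, and $\operatorname{Cov}(F_0,\Upsilon)\to0$. For fixed $b>0$, applying (5) to $F_0\pm b\Upsilon$ gives
$$\max_{\text{triples}}(|F_0|+b|\Upsilon|)\le\big(\sqrt{\sigma^2+Cb^2}+o_{\mathbb P}(1)\big)\sqrt{2\log m}.$$
Letting $b\downarrow0$ shows that $\Upsilon=o_{\mathbb P}(\sqrt L)$ at the selected triple.

Apply this first to $\Upsilon=\eta_t$ for $t$ within $14D$ of $0$ or $n$. The delay changes a form only through these variables, and hence by $o_{\mathbb P}(L/\sqrt n)$. Subtracting the two instances of (2) gives
$$\hat R'-\hat R=-n^{-1/2}F(\mathsf u',X_{4'})F(X_{4'},\mathsf w')+o_{\mathbb P}(L/\sqrt n).$$
In the notation of (12), the products $\mathsf u'X_{4'}$ and $X_{4'}\mathsf w'$ have $g_k=0$ for $k<2D$. Their coefficients at $2D$ are $1/\sqrt8$ and $\theta/\sqrt{2D}$. Their long-run regression coefficients on $\mathsf u\mathsf w$ are therefore $b_1$ and $\theta b_2$, with constants $b_1,b_2>0$. Taking $\Upsilon$ to be each regression residual yields
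$$\hat R'-\hat R=-\theta b_1b_2F_0^2/\sqrt n+o_{\mathbb P}(L/\sqrt n).$$
Since $h\le L/\sqrt n$, the choice of $\theta$ gives (15).

**Case (II).** The delay and the nodes $2,3,2',3'$ contribute $O_{\mathbb P}(L/\sqrt n)=o_{\mathbb P}(h)$ to $\hat R'-\hat R$. Condition on all the noises $\eta$. The pairs $(F(\mathsf u',X_i),F(X_i,\mathsf w'))$ for the added nodes are then i.i.d. centered Gaussian vectors. Their variances are $O_{\mathbb P}(1)$, and their covariance is
$$\frac1n\sum_t\mathsf u'_t\mathsf w'_t+\frac{\theta}{2n}\sum_{|t-t'|=2D}\mathsf u'_t\mathsf w'_{t'}=\frac{\theta}{4\sqrt D}+o_{\mathbb P}(1).$$
These estimates hold uniformly over triples by (5). Since $s'\to\infty$, the conditional law of large numbers and (2) give
$$\hat R'-\hat R=-\theta\Big(\frac1{4\sqrt D}+o_{\mathbb P}(1)\Big)\frac{s'}{\sqrt n}.$$
The choice of $\theta$ again gives (15).

**Case (III).** Here
$$\hat R'=(1+2\varsigma^2)^{-1}F(\mathsf u'+\zeta^-,\mathsf w'+\zeta^+)+O_{\mathbb P}(L/\sqrt n).$$
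Sums of $\mathsf u'_t$ or $\mathsf w'_t$ over subintervals of $[1,n]$ are $O_{\mathbb P}(\sqrt{nL})$, uniformly over intervals and triples. Given the noises $\eta$, the cross terms $F(\mathsf u',\zeta^+)$ and $F(\zeta^-,\mathsf w')$ are therefore centered Gaussian with variance $O_{\mathbb P}(\varsigma^2L)=o_{\mathbb P}(h^2)$. Hence
$$\hat R'-\hat R=n^{-1/2}\sum_{t=1}^n(\zeta_t^2-\zeta_{t-2n}^2)+o_{\mathbb P}(h).$$
The main term is independent of $\hat R$. It is a difference of two i.i.d. quadratic forms, so it is symmetric. Its variance is
$$4n^{-1}\varsigma^4\sum_{t,t'\le n}(1-|t-t'|/n)^2\asymp h^2.$$
By hypercontractivity and the Paley–Zygmund inequality, it has the sign of $\hat R$ and size at least $ch$ with probability bounded below. This proves (15) and Theorem 2. ∎

## D Proof of Corollary 3

Write $H(u)=\mathbb P(|G|_\infty\le u)$. By Condition 5 and Nazarov's inequality (Chernozhukov et al., 2017, Lemma A.1), $H$ is $C\sqrt L$-Lipschitz. Theorem 1 gives $\mathcal D_n\to0$. Put
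$$\Delta_r=l^{-1/2}\sum_{t=r-l+1}^r(X_tX_t^\top-\Sigma),\qquad T^{(r)}=\max_{\mathcal J_0}|u_{ij}^\top\Delta_r\omega_j|.$$
Proposition 3, with $\varrho=0$ and sample size $l$, gives $\mathbb P(T^{(r)}\le u)=H(u)+o(1)$ uniformly in $u$ and $r$.

Two disjoint blocks contain at most $|k|\wedge l$ pairs of times at lag $k$. As in (10), the cross-covariances of their normalized score sums are $O(\delta_l^2)$. Proposition 3 with target covariance $\operatorname{diag}(\Xi,\Xi)$ then gives $\mathbb P(T^{(r)}\vee T^{(r')}\le u)=H(u)^2+o(1)$, uniformly over disjoint blocks.

Only a fraction $O(l/n)$ of pairs of blocks overlap. So the empirical distribution function of the $T^{(r)}$ has mean squared error $o(1)$ about $H(u)$, uniformly in $u$. A finite grid of quantiles of $H$ turns this into uniform convergence in probability.

On the event $2C_As_0|\Delta|_\infty\le1$, whose probability tends to one, we have $|\hat\Sigma_{[j]}^{-1}-\Sigma_{[j]}^{-1}|_1\le2C_A^2s_0|\Delta|_\infty$. As in Proposition 2 of ZZW, this gives $|\hat u_{ij}-u_{ij}|_1+|\hat\omega_j-\omega_j|_1\le Cs_0|\Delta|_\infty$. Therefore
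$$|\hat T^{(r)}-T^{(r)}|\le C(s_0|\Delta_r|_\infty+\sqrt l)|\Delta|_\infty.$$
By (5), $\mathbb E|\Delta_r|_\infty\le C\sqrt L$. The average of the left side over $r$ is thus
$$O_{\mathbb P}\big((s_0\sqrt L+\sqrt l)\sqrt{L/n}\big)=o_{\mathbb P}(L^{-1/2}).$$
Markov's inequality over $r$ and the Lipschitz bound on $H$ give $\sup_u|\hat F_{n,l}(u)-H(u)|\to0$ in probability.

For each small $b>0$, it follows that $\hat q_{1-\alpha}$ lies between the $(1-\alpha-b)$- and $(1-\alpha+b)$-quantiles of $H$ with probability tending to one. Together with $\mathcal D_n\to0$, this proves both claims. ∎
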